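# AN ELEMENTARY EPTAS FOR UNIFORM PROCESSORS: BUILDING A SCHEDULE BY DOUBLING AND OPENING BINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jansen's theorem that makespan minimization for $n$ jobs on $m\le n$ processors of arbitrary speeds has an efficient polynomial time approximation scheme (EPTAS) with running time $2^{O(\epsilon^{-2}\log^3(1/\epsilon))}+poly(n)$. The proof yields the smaller bound $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+poly(n)$, which is already known by other methods. The algorithm is a breadth-first search in a graph whose vertices are bin packing instances. Its analysis rests on the pigeonhole principle and needs no linear programming, integer programming, or discrepancy theory.

**Key words.** approximation schemes, scheduling, uniform processors, bin packing

**AMS subject classifications.** 90B35, 68W25

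## 1. Introduction.

An instance of $Q||C_{max}$ consists of $n$ jobs with processing times $p_j>0$ and $m$ processors with speeds $s_1\ge\dots\ge s_m>0$. A schedule assigns every job to one processor. If processor $i$ receives total processing time $P_i$, then the makespan of the schedule is $\max_i P_i/s_i$. We write $OPT$ for the smallest possible makespan. As usual we assume $m\le n$, since only the $n$ fastest processors are ever needed.

**Results.** Hochbaum and Shmoys [5] showed how to find a schedule of makespan at most $(1+\epsilon)OPT$ in time polynomial in $n$, with a degree that depends on $\epsilon$. Jansen [6, Theorem 1.1] obtained the first EPTAS, that is, the first such scheme in which the degree is an absolute constant. Its running time is $2^{O(\epsilon^{-2}\log^3(1/\epsilon))}+poly(n)$. We give an elementary proof of his theorem in the following stronger form.

**THEOREM 1.1.** *There is a deterministic algorithm that takes $0<\epsilon\le 1/2$ and an instance of $Q||C_{max}$ with $n$ jobs and $m\le n$ processors, and computes a schedule of makespan at most $(1+\epsilon)OPT$ in time*

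$$2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+poly(n).$$

The polynomial does not depend on $\epsilon$. For $\epsilon>1/2$ one runs the algorithm with $\epsilon=1/2$. As in [6], an arithmetic operation on the input numbers counts as one step.

Several proofs of Jansen's theorem are known. The original one solves a mixed integer linear program (MILP) with Kannan's algorithm [12] and the support bound of Eisenbrand and Shmonin [4], and then rounds the fractional variables. Jansen and Robenek [9] replaced the MILP solver by linear programming and a proximity argument. Jansen, Klein, and Verschae [8] lowered the exponent to $O(\epsilon^{-1}\log^4(1/\epsilon))$. Berndt et al. [2] lowered it further and removed the earlier case distinctions, while still solving an MILP. Jansen, Schumacher, and Solis-Oba [11] reached $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+O(n)$ with a dynamic program that solves linear programs as subproblems.

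The closest work is a recent scheme of Jansen [7] with running time $2^{O(\epsilon^{-1}\log(1/\epsilon))}+O(n)$. Its test for a given makespan calls no solver. It represents the jobs on a processor by a tree of rounded merges, bounds the error that accumulates in such a tree, and encodes the trees by an integer program. A dynamic program based on the Beck–Fiala theorem [1] finds a vector that satisfies some of the constraints. A graph construction then repairs the violated ones. That scheme is faster than ours. Our contribution is a simpler proof, not a better running time.

**Methods.** We guess the makespan and regard the processors as bins. After rounding, every feasible instance can be built from the empty one by a short sequence of two operations: *double* the instance, or *open* one new bin. When $k$ doublings remain, the current instance is close to a $2^{-k}$ fraction of the input. We search for such a sequence, keeping exact counts only for sizes near that of the largest current bin. All other counts are reset to fixed values after each operation, and the few small jobs affected go into the largest bin.

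Every intermediate object is thus a bin packing instance with an actual packing. There is no relaxation to round and no solution to repair at the end. The sequence of operations is exact, so there are also no merge errors to estimate.

The ingredients have the following sources. The passage to bin packing is the dual approximation method of [5]. The set of rounded sizes, and its use for exact merges, come from Berndt et al. [3]. Treating part of a bin as a smaller bin is related to the recursive formulation in [2]. The pigeonhole argument in Lemma 3.2 is a version of the one in [4]. Searching near successive halvings of the input is the method of Jansen and Rohwedder [10], used for uniform processors in [7, 11]. The idea of tracking only the sizes near the largest one in such a search appears in [7]. We prove everything that we use.

**Organization of the paper.** Section 2 rounds the input. Section 3 shows how feasible instances are built by the two operations. Section 4 turns this into a path problem and completes the proof of Theorem 1.1.

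## 2. Rounding the input.

Logarithms have base 2. Put $q=\lceil 10/\epsilon\rceil$, $\delta=1/q$, and $T_0=\max_j p_j/s_1$. Since $T_0\le OPT\le nT_0$, one of the values

$$T=i\delta T_0,\qquad i=q,\dots,qn,$$

satisfies $OPT\le T\le(1+\delta)OPT$. The algorithm tries all of them.

Fix a value $T$ from this list. Scale the processing times, and $T$ with them, so that $Ts_1=nq^2$. Job $j$ has *size* $p_j$, and processor $i$ becomes a *bin* of size $c_i=Ts_i$. No job is larger than $c_1$.

For $\alpha\ge1$, an *$\alpha$-packing* assigns all jobs to bins so that the load of each bin (the total size of its jobs) is at most $\alpha$ times its size. A collection of jobs and bins is *feasible* if it has a 1-packing.

We round to the set

$$G=\{a2^e : a,e\in\mathbb Z,\ q\le a<2q,\ e\ge0\}.$$

Its least element is $q$, and consecutive elements differ by a factor of at most $1+\delta$. It is closed under doubling, and each interval $(z/2,z]$ contains at most $q$ of its elements.

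Delete all jobs and bins of size less than $q$. Round the remaining jobs down, and the remaining bins up, to the nearest element of $G$. Call the result $R$.

**LEMMA 2.1.** *If $OPT\le T$, then $R$ is feasible. Conversely, an $\alpha$-packing of $R$ yields a schedule of makespan at most $\alpha(1+\delta)^3T$.*

*Proof.* In a schedule of makespan at most $T$, a deleted bin holds only deleted jobs. The rounding shrinks jobs and enlarges bins, so $R$ is feasible.

Given an $\alpha$-packing of $R$, restore the original sizes. Bin $i$ then has load at most $\alpha(1+\delta)^2c_i$. The deleted jobs have total size at most $nq=\delta c_1$, and we add them to bin 1. ∎

The *capacity* of a collection of jobs and bins is the total size of its bins. Put

$$h=\lceil\log(2n^2q^2)\rceil,\qquad d=2qh.$$

The capacity of $R$ is at most $m(1+\delta)nq^2<2^h$.

From now on, an *instance* is a multiset of jobs and bins whose sizes lie in $G$ and are less than $2^h$. The *type* of a member consists of its size and whether it is a job or a bin. There are at most $d$ types. We identify an instance with the vector that counts its members of each type, and we write $\|\cdot\|$ for the maximum norm. The size of the largest bin of an instance $A$ is denoted by $t(A)$, with $t(A)=0$ if $A$ has no bin.

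## 3. Structure of feasible instances.

### 3.1. The two operations.

We apply the following operations to an instance $A$.

* A *doubling* replaces $A$ by $2A$.
* An *opening* $(c,X,Y)$ removes a multiset $Y$ of bins of $A$, adds a multiset $X$ of jobs, and adds one bin of size $c$. We require that $X$ and $Y$ together have total size at most $c$, and that neither contains a size more than twice.

An opening changes each entry of $A$ by at most 2 and does not decrease the capacity. It changes $t(A)$ to $\max(t(A),c)$, whereas a doubling leaves $t(A)$ unchanged.

**LEMMA 3.1.** *If $B$ arises from $A$ by one operation, then an $\alpha$-packing of $A$ yields an $\alpha$-packing of $B$.*

*Proof.* For a doubling, take two copies of the packing. For an opening, put $X$ and the contents of the bins in $Y$ into the new bin. Its load is at most $size(X)+\alpha\, size(Y)\le\alpha c$. ∎

### 3.2. How to halve an instance?

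The next lemma is the main step of the proof.

**LEMMA 3.2.** *Let $A$ be a feasible instance of capacity less than $2^h$. Then $A$ arises from a feasible instance $A'$ of at most half the capacity by one doubling followed by at most $dh$ openings.*

*Proof.* Fix a 1-packing of $A$. For a set $U$ of individual bins, let $A(U)$ be the instance formed by these bins and the jobs packed in them. All entries of $A(U)$ are less than $2^h$, so $A(U)$ takes at most $2^{dh}$ values.

Choose disjoint, possibly empty, sets $U,W$ of bins with $A(U)=A(W)$ and $|U|$ as large as possible. At most $dh$ bins lie outside $U\cup W$. Otherwise, two distinct sets of outside bins would give the same vector. Removing their common bins would leave two disjoint nonempty sets with the same vector, and we could add one to $U$ and the other to $W$.

Consider an outside bin $b$, of size $c_b$. Write the multiset of its jobs as $X_b+2Z_b$, where $X_b$ has at most one job of each size. Give each job of $Z_b$ a new bin of exactly its size. As long as two of the new bins have equal size, replace them by one bin of twice that size. This ends with a set $Y_b$ of bins, of distinct sizes in $G$, which the jobs of $Z_b$ fill exactly. Hence

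$$size(X_b)+size(2Y_b)=size(X_b+2Z_b)\le c_b .$$

Summing over the outside bins, define

$$A'=A(U)+\sum_b\,(Z_b+Y_b).$$

This instance is feasible, and $2A'=A(U)+A(W)+\sum_b(2Z_b+2Y_b)$. The openings $(c_b,X_b,2Y_b)$, one for each outside bin, turn $2A'$ into $A$. Since openings do not decrease the capacity, $A'$ has at most half the capacity of $A$. ∎

We now iterate the lemma. Put

$$K=4dh,\qquad L=h(dh+1),\qquad R_k=\lfloor R/2^k\rfloor\quad(0\le k\le h),$$

where the floor is taken in each entry. Then $R_0=R$, and $R_h=0$ is the empty instance.

**LEMMA 3.3.** *If $R$ is feasible, then there are feasible instances $0=A_0,A_1,\dots,A_\ell=R$ with $\ell\le L$, each obtained from its predecessor by one operation. Exactly $h$ of the operations are doublings. If $k_i$ doublings come after $A_i$, then $\|A_i-R_{k_i}\|\le K$.*

*Proof.* Apply Lemma 3.2 $h$ times, starting from $R$. The result is feasible and has capacity less than 1, so it is empty. In reverse order we obtain $h$ doublings, each followed by at most $dh$ openings, that lead from $0$ to $R$. All instances along the way are feasible by Lemma 3.1.

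Let $k=k_i$. The difference $R-2^kA_i$ is due to the openings after $A_i$. An opening with $j$ doublings still to come contributes at most $2\cdot2^j$ in absolute value to each entry. For each $j\le k$ there are at most $dh$ such openings. Therefore

$$\|R-2^kA_i\|\le 2dh\sum_{j=0}^k2^j\le 2^kK .$$

Each entry of $R/2^k$ is thus within $K$ of the corresponding entry of $A_i$. Since $K$ and $A_i$ are integral, this remains true after rounding down. ∎

## 4. Solution via a path problem.

### 4.1. The state graph.

There are too many instances within distance $K$ of $R_k$ to list them all, so we fix their entries for small sizes. Put $w=\lceil\log(3KdLq)\rceil$ and $\gamma=2^{-w}$. Then

$$3Kd\gamma\le\delta/L. \tag{4.1}$$

A type is *negligible for $A$* if its size is at most $\gamma\, t(A)$. The *reset* $\rho_k(A)$ is obtained from $A$ by replacing the entry of each negligible type with the corresponding entry of $R_k$. A reset does not change $t(A)$.

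A *state* is a pair $(k,A)$, where $k\in\{0,\dots,h\}$ and $A$ is an instance such that

$$\|A-R_k\|\le K,\qquad A=\rho_k(A),\qquad\text{and no job of $A$ is larger than $t(A)$.}$$

In particular, $(h,0)$ and $(0,R)$ are states.

Call an opening $(c,X,Y)$ *narrow* if all members of $X$ and $Y$ are larger than $\gamma c$. The *state graph* has the states as its vertices. From $(k,A)$ there is an arc to each of the following pairs that is a state:

* $(k-1,\rho_{k-1}(2A))$, if $k\ge1$;
* $(k,\rho_k(B))$, where $B$ arises from $A$ by a narrow opening.

Thus every arc is one operation followed by a reset.

**LEMMA 4.1.** *The state graph has size $2^{O(q\log^2(qh))}$ and can be constructed within this time bound.*

*Proof.* Fix $k$ and $t=t(A)$. The entries of $A$ for sizes above $t$ are zero, and those for sizes at most $\gamma t$ are given by $R_k$. At most $2qw$ types have size in $(\gamma t,t]$, and each of their entries has at most $2K+1$ possible values. So there are at most

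$$(h+1)(d+1)(2K+1)^{2qw}$$

states. In the same way, there are at most $d\cdot 3^{2qw}$ narrow openings. Both lists can be enumerated directly. As $d$, $K$, and $L$ are polynomials in $q$ and $h$, both $w$ and $\log K$ are $O(\log(qh))$. ∎

### 4.2. Why is there a short path?

The sequence of Lemma 3.3 survives the resets, because a type that has become negligible stays negligible.

**LEMMA 4.2.** *If $R$ is feasible, then the state graph has a path from $(h,0)$ to $(0,R)$ with at most $L$ arcs.*

*Proof.* Take the sequence of Lemma 3.3 and put $\bar A_i=\rho_{k_i}(A_i)$. Since $A_i$ is feasible and $\|A_i-R_{k_i}\|\le K$, each pair $(k_i,\bar A_i)$ is a state. The first is $(h,0)$ and the last is $(0,R)$. It suffices to show that an arc leads from each of these states to the next.

Fix $i\ge1$, and call a type *relevant* if it is not negligible for $A_i$. Since $t(A_{i-1})\le t(A_i)$, the instances $\bar A_{i-1}$ and $A_{i-1}$ agree in all relevant types.

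Apply to $\bar A_{i-1}$ the operation that turns $A_{i-1}$ into $A_i$. If it is an opening $(c,X,Y)$, keep only the members of $X$ and $Y$ that have relevant types. The bins kept in $Y$ are then present in $\bar A_{i-1}$, and the opening is narrow because $c\le t(A_i)$.

The result $B$ agrees with $A_i$ in all relevant types. Moreover, $t(B)=t(A_i)$, because $t(\bar A_{i-1})=t(A_{i-1})$. Hence $\rho_{k_i}(B)=\bar A_i$. ∎

### 4.3. Packing the jobs along a path.

**LEMMA 4.3.** *From any path from $(h,0)$ to $(0,R)$ with at most $L$ arcs, an $e^\delta$-packing of $R$ can be computed in time polynomial in $n$ and $q$.*

*Proof.* Start with the empty packing and follow the path. Consider an arc from $(k,A)$ to $(k',\rho_{k'}(B))$, where $B$ arises from $A$ by one operation. Suppose that we have an $\alpha$-packing of $A$. Lemma 3.1 gives an $\alpha$-packing of $B$.

After an opening we have $\|B-R_{k'}\|\le K+2$. After a doubling we have $\|B-R_{k'}\|\le2K+1$, since $\|2R_k-R_{k-1}\|\le1$. So the reset adds or removes at most $3Kd$ jobs and bins, each of size at most $\gamma\,t(B)$. If $B$ has no bin, the reset does nothing.

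Removing a job or adding an empty bin does no harm. Put all added jobs, and the contents of all removed bins, into one largest bin of $B$. The reset does not remove this bin. By (4.1), its load grows by at most

$$3Kd\cdot\alpha\gamma\,t(B)\le(\delta/L)\,\alpha\,t(B).$$

We obtain a $(1+\delta/L)\alpha$-packing of $\rho_{k'}(B)$.

At the end of the path the factor is at most $(1+\delta/L)^L\le e^\delta$. Every state has at most $2n+Kd$ jobs and bins, so the packings can be maintained explicitly in polynomial time. ∎

The complete algorithm is as follows.

**(1)** For each $T=i\delta T_0$ with $i=q,\dots,qn$:

- **(1.1)** compute the rounded instance $R$ and its state graph;
- **(1.2)** look for a shortest path from $(h,0)$ to $(0,R)$ by breadth-first search;
- **(1.3)** if there is such a path with at most $L$ arcs, convert it into a schedule by Lemmas 4.3 and 2.1.

**(2)** Return the best schedule found.

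*Proof of Theorem 1.1.* One of the values tried satisfies $OPT\le T\le(1+\delta)OPT$. For this value, $R$ is feasible by Lemma 2.1, and a path with at most $L$ arcs exists by Lemma 4.2. The resulting schedule has makespan at most

$$e^\delta(1+\delta)^3T\le e^{5\delta}OPT\le e^{\epsilon/2}OPT\le(1+\epsilon)OPT.$$

By Lemmas 4.1 and 4.3, the total running time is $2^{O(q\log^2(qh))}\,poly(n,q)$. If $h\le q^2$, then $q\log^2(qh)=O(q\log^2q)$. Otherwise $q<\sqrt h$, and $q\log^2(qh)=O(\sqrt h\log^2h)=O(h)$. Since $2^h\le4n^2q^2$, in both cases the running time is at most

$$2^{O(q\log^2q)}\cdot n^{O(1)},$$

with absolute constants in both exponents. The standard inequality $xy\le x^2+y^2$ and $q=O(1/\epsilon)$ give the bound $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}+poly(n)$. ∎
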